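\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\F{\mathbb{F}}\def\PP{\mathbb{P}}\def\EE{\mathbb{E}}
\def\X{\bm{X}}\def\Y{\bm{Y}}\def\M{\bm{M}}\def\W{\bm{W}}\def\V{\bm{V}}
\def\U{\bm{U}}\def\G{\bm{G}}\def\HH{\bm{H}}
\def\bw{\bm{w}}\def\bv{\bm{v}}\def\bz{\bm{z}}
\def\cI{\mathcal{I}}\def\cJ{\mathcal{J}}\def\cO{\mathcal{O}}
\def\eps{\varepsilon}\def\tsp{\tau_{\mathrm{sp}}}\def\tun{\tau_{\mathrm{un}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Matrix Completion with Cross-Concentrated Sampling: The Exact Hitting Time without Incoherence}
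\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Cross-Concentrated Sampling (CCS) reveals random entries of a rank-$r$ matrix inside a selected set of rows and columns. Its known guarantees are sufficient conditions for incoherent matrices. In this work, we find the exact moment at which CCS determines an individual matrix. An evident requirement is that the entries seen in each column lie in rows that span the row space, and vice versa. We prove that every $n\times n$ matrix, over every field, becomes uniquely completable at the very sample at which this requirement is first met, except with probability $\cO(\delta r^2\log n)$. Here $\delta$ is the fraction of selected rows and columns. No incoherence, conditioning, or genericity is assumed. When $r\log(2r)$ is at most a small multiple of $\log n$, the same conclusion holds with high probability for every balanced design with $\delta\le1/2$. For incoherent matrices of any rank, it holds in such designs from $\cO(\mu rn\log(2r))$ samples on. These results give sharp thresholds for individual matrices.
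\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{M}{atrix} completion (MC) asks for an $n\times n$ matrix $\X$ of rank $r$, given its entries on a set $\Omega$ \cite{CR}. We call $\Y$ a \emph{completion} if
\[
\rank(\Y)\le r\qquad\text{and}\qquad \Y_{i,j}=\X_{i,j}\ \text{ for all }(i,j)\in\Omega,
\]
and we say that $\Omega$ \emph{determines} $\X$ if $\X$ is the only completion.

Cai, Huang, Li, and Needell \cite{CHLN} introduced \emph{Cross-Concentrated Sampling} (CCS). One selects rows $\cI$ and columns $\cJ$, and then draws $N_R$ positions from $\cI\times[n]$ and $N_C$ positions from $[n]\times\cJ$. Their main theorem concerns real matrices that are $\{\mu_1,\mu_2\}$-incoherent. This means that the rows of the left and right singular vector matrices have squared norms at most $\mu_1r/n$ and $\mu_2r/n$. We write $\mu=\max\{\mu_1,\mu_2\}$.

\begin{theorem}[{\cite[Theorem 4]{CHLN}}]\label{thm:old}
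Let $\X$ be $\{\mu_1,\mu_2\}$-incoherent with condition number $\kappa$, let $\beta>1$, and put $K=\beta\kappa^2r^2\mu_1\mu_2$. Draw all indices and positions uniformly with replacement. If $|\cI|,|\cJ|\ge512K\log^2n$, $N_R\ge128K(n+|\cI|)\log^2(2n)$ and $N_C\ge128K(n+|\cJ|)\log^2(2n)$, then $\X$ can be recovered from the samples with probability $1-o(1)$.
\end{theorem}

One can improve the factors in such a theorem, but no bound in terms of $n,r,\mu,\kappa$ can say when a \emph{given} matrix is determined. Matrices for which these parameters are almost equal can have thresholds that differ by a factor $r$ (Example~\ref{ex}). We replace the sufficient condition by one that is always necessary and, with high probability, sufficient from the first sample at which it holds.

\subsection{Related Work and Contributions}

\subsubsection{Matrix Completion}
For uniform sampling of incoherent matrices, the bound $\cO(\mu rn\log^2n)$ of Chen \cite{Chen} was refined by Ding and Chen \cite{DC}. Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently reached $\cO(\mu rn\log n)$ with nuclear norm minimization. This matches the worst-case lower bound of Cand\`es and Tao \cite{CT}.

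The result closest to ours is \cite[Theorem B.1 and Remark B.6]{Yan}. It gives uniqueness over any field from $\cO(\mu_{\rm alg}rn\log n)$ uniform samples, where $\mu_{\rm alg}$ is an algebraic form of incoherence. Its proof combines peeling of coordinates with the zero-pattern bound of \cite{RBG}, and our Lemma~\ref{lem:bases} also uses these two ingredients. All of these bounds are optimal up to a constant for the worst matrix in a class. They do not locate the threshold of an individual matrix.

Another line of work treats \emph{generic} matrices, for which completability is a property of the pattern \cite{SC,KTT,PBN}. In particular, \cite{PBN} uses many sparsely observed columns to identify a generic column space. Sharp bounds for generic tensors appear in \cite{HT}. The form of our main theorem is modeled on the hitting time theorem for generic rigidity \cite{LNPR}, where the only obstruction is the minimum degree. Those arguments need genericity, so they do not cover block, Boolean, or finite-field data.

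\subsubsection{CUR Decomposition}
A rank-$r$ matrix is determined by fully observed rows and columns whose intersection has rank $r$ \cite{HH}. Theorem~\ref{thm:old} is proved by completing the row and column submatrices separately and then applying this fact. Using the rectangular theorem of \cite{Hariri} and a matrix Chernoff bound in that argument gives $\cO(\mu rn\log n)$ samples for CCS. We regard this as the benchmark. Later work on CCS addresses outliers and tensors \cite{CHKS,CHQW}.

\subsubsection{Contributions}
\begin{enumerate}
\item For every matrix over every field, we identify the exact sample at which CCS determines it, provided $|\cI|,|\cJ|=o(n/(r^2\log n))$ (Theorem~\ref{thm:main}).
\item We extend this to crosses of linear width when $r\log(2r)\lesssim\log n$. For larger ranks, the extension holds past a sampling level that exceeds a necessary one by a factor $\cO(\log(2r))$ (Theorem~\ref{thm:wide}).
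\item We deduce thresholds with exact constants for individual matrices (Corollary~\ref{cor:sharp}). The benchmark bound also follows (Corollary~\ref{cor:inc}).
\item For very concentrated crosses, we give a solver that succeeds at the hitting time and uses $n^{1+o(1)}$ field operations (Proposition~\ref{prop:alg}). The other results concern uniqueness only.
\end{enumerate}

\subsection{Notation}
Throughout, $\F$ is any field, $n\ge2$, $r\ge1$, logarithms are natural, and $\cO(\cdot)$ hides absolute constants. Submatrices are written $\X_{S,T}$, $\X_{S,:}$ and $\X_{:,T}$. A \emph{line} is a row or a column.

Let $\W$ be a matrix with $r$ columns and rows $\bw_i$, and let $\W_S=\W_{S,:}$. A set $S$ \emph{spans} $\W$ if $\rank(\W_S)=r$. It is a \emph{basis} if also $|S|=r$. A \emph{$\lambda$-sample} of a finite set contains each element independently with probability $1-e^{-\lambda}$. We use three parameters:
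\begin{itemize}
\item $\Delta(\W)$ is the least number of nonzero entries of $\W\bz$ over $\bz\ne0$;
\item $t(\W)$ is the largest number of pairwise disjoint bases;
\item $\eps(\W,\lambda)$ is the probability that a $\lambda$-sample of the rows does not span $\W$.
\end{itemize}

\section{The Sampling Model}

Write $\X=\W\V^\top$ with $\W,\V\in\F^{n\times r}$. Our statements do not depend on the choice of factors. Put
\[
\U=\X_{\cI,\cJ},\qquad \delta=\frac{\max\{|\cI|,|\cJ|\}}{n},\qquad \lambda_R=\frac{N_R}{n|\cI|},\qquad\lambda_C=\frac{N_C}{n|\cJ|}.
\]
We run CCS as a process (Procedure~\ref{proc}). A \emph{schedule} is a pair of deterministic nondecreasing sequences $N_R(k),N_C(k)$ of nonnegative integers, $k\ge0$, that tend to infinity. For instance, each step may add one sample, alternately on the two sides. The design is \emph{balanced} if $\lambda_R=\lambda_C$ at every step.

\floatname{algorithm}{Procedure}
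\begin{algorithm}[h]
\caption{The CCS Process}\label{proc}
\begin{algorithmic}[1]
\State Choose independent uniformly random sets $\cI,\cJ\subseteq[n]$ of prescribed positive sizes.
\State Draw two independent sequences of i.i.d.\ uniform positions, from $\cI\times[n]$ and from $[n]\times\cJ$.
\State At step $k$, let $\Omega$ consist of the first $N_R(k)$ and the first $N_C(k)$ positions, respectively.
\end{algorithmic}
\end{algorithm}

Column $j$ is \emph{spanned} if $\{i:(i,j)\in\Omega\}$ spans $\W$. Row $i$ is \emph{spanned} if $\{j:(i,j)\in\Omega\}$ spans $\V$. With $\min\emptyset=\infty$, define
\[
\tsp=\min\{k:\text{all $2n$ lines are spanned}\},\qquad \tun=\min\{k:\Omega\text{ determines }\X\}.
\]

\begin{remark}\label{rem:nec}
Always $\tsp\le\tun$. Indeed, if column $j$ is not spanned, then some $\W\bz\ne0$ vanishes on its observed rows. Adding $\W\bz$ to that column gives another completion. Rows are symmetric. If $\rank(\U)<r$ and $\delta<1$, both times are infinite, because either the columns outside $\cJ$ or the rows outside $\cI$ are never spanned.
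\end{remark}

\subsection{Theoretical Results}\label{sec:results}
All proofs are in Section~\ref{sec:proofs}. We begin with a lemma on uniform sampling, which will be applied to $\U$. Its hypothesis has $\log(2r)$ where the known results have the logarithm of the dimension.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_0$ with the following property. Let $\M=\W\V^\top$ have rank $r$, at most $m$ rows, and at most $m$ columns. Put $t=\min\{t(\W),t(\V)\}$ and $\eps=\max\{\eps(\W,\lambda),\eps(\V,\lambda)\}$. If $\lambda t\ge c_0\log(2r)$, then a $\lambda$-sample of the positions determines $\M$ with probability $1-\cO(m\eps+\eps^{1/20})$.
\end{lemma}

Our main theorem makes no assumption on the matrix.

\begin{theorem}\label{thm:main}
Let $\X\in\F^{n\times n}$ be any matrix of rank $r$, and let $\delta\le1/2$. For every schedule,
\[
\PP(\tun\ne\tsp)=\cO(\delta r^2\log n).
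\]
\end{theorem}

The next theorem treats wider crosses. It holds for each fixed choice of rows and columns.

\begin{theorem}\label{thm:wide}
Let $\X\in\F^{n\times n}$ have rank $r$. Fix a schedule and sets $\cI,\cJ$ with $\delta\le1/2$ and $\rank(\U)=r$. Put $t=\min\{t(\W_\cI),t(\V_\cJ)\}$, and let $k_0$ be the first step with $(\lambda_R+\lambda_C)t\ge c_0\log(2r)$. Then
\begin{equation}\label{eq:wide}
\PP\big(\tun>\max\{\tsp,k_0\}\big)=\cO\big(\delta\log(1/\delta)+n^{-1/40}\big).
\end{equation}
If $2c_0r\log(2r)\le\log n$, the same bound holds for $\PP(\tun\ne\tsp)$. For a balanced design, the term $\delta\log(1/\delta)$ can be dropped from both bounds.
\end{theorem}

By Lemma~\ref{lem:span}(d) below, $(\lambda_R+\lambda_C)t\ge1/4$ is already needed for $\eps(\W_\cI,\lambda_R)$ and $\eps(\V_\cJ,\lambda_C)$ to be at most $1/2$. So waiting for $k_0$ never costs more than a factor $\cO(\log(2r))$ in the sampling rates.

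Spanning is a linear condition on one line at a time, which makes thresholds easy to compute.

\begin{corollary}\label{cor:sharp}
Let $n\to\infty$. Put $\gamma_1=\Delta(\W)/n$, $\gamma_2=\Delta(\V)/n$ and $d_l=\max\{r,\log n\}/\gamma_l$. Assume $d_1=o(|\cI|)$, $d_2=o(|\cJ|)$, and one of the following:
\begin{enumerate}
\item[(i)] $\X$ is arbitrary, $r\log(2r)=o(\log n)$, and $\delta\to0$;
\item[(ii)] all $r\times r$ submatrices of $\X$ are invertible, $\log n=o(r)$, and $\delta r^2\log n\to0$.
\end{enumerate}
Fix $\zeta\in(0,1)$. The probability that $\Omega$ determines $\X$ tends to $1$ if $N_R\ge(1+\zeta)nd_1$ and $N_C\ge(1+\zeta)nd_2$. It tends to $0$ if $N_R\le(1-\zeta)nd_1$ or $N_C\le(1-\zeta)nd_2$.
\end{corollary}

In case (i), the threshold of each matrix is set by the sparsest nonzero vectors in its column and row spaces. In case (ii), the total is $(2+o(1))nr$, which is asymptotically the number of degrees of freedom.

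\begin{example}\label{ex}
In the setting of (i), let $\X$ be real and block diagonal with $r$ equal all-ones blocks. Then $\mu=\kappa=1$ and $\gamma_l=1/r$, so the total threshold is $2rn\log n$. An arbitrarily small generic perturbation of the factors gives $\gamma_l\to1$ and lowers the threshold to $(2+o(1))n\log n$. Now multiply one row by a huge number. The threshold does not change, but $\mu$ approaches $n/r$, where every incoherence bound asks for more than $n^2$ samples.
\end{example}

Finally, we record a direct comparison with Theorem~\ref{thm:old}. It allows every $\delta\le1$.

\begin{corollary}\label{cor:inc}
There is an absolute constant $c$ with the following property. Let $\X$ be real and $\{\mu_1,\mu_2\}$-incoherent, let $\beta\ge1$, and let $|\cI|\ge c\beta\mu_1r\log n$ and $|\cJ|\ge c\beta\mu_2r\log n$. Each of the following holds with probability at least $1-n^{-\beta}$.
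\begin{enumerate}
\item[(a)] The step $k_0$ is reached once $N_R\ge4c_0\mu_1rn\log(2r)$ and $N_C\ge4c_0\mu_2rn\log(2r)$.
\item[(b)] If $N_R\ge c\beta\mu_1rn\log n$ and $N_C\ge c\beta\mu_2rn\log n$, then $\Omega$ determines $\X$. This remains true if $\cI$ and $\cJ$ each consist of at most $n$ draws with replacement.
\end{enumerate}
\end{corollary}

\section{A Direct Solver}

In a very concentrated cross, the row submatrix contains many small fully observed blocks. Algorithm~\ref{alg} uses them to find its column space, in the spirit of completion by minors \cite{KTT}. It reports failure if the search fails or if some linear system has more than one solution.

\floatname{algorithm}{Algorithm}
\begin{algorithm}[h]
\caption{Completion from an Anchor Basis}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the observed entries, $\cI$, and $r$.
\State Search for $S\subseteq\cI$ with $|S|=r$ such that $\rank(\X_{S,K_i})=r$ for all $i\in\cI$. Here $K_i$ is the set of columns observed in every row of $S\cup\{i\}$.
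\State For $i\in\cI$, solve $\widehat\bw_i\X_{S,K_i}=\X_{i,K_i}$ for $\widehat\bw_i$.
\State For $j\in[n]$, solve $\widehat\bw_i\widehat\bv_j^\top=\X_{i,j}$ for $\widehat\bv_j$, using the observed $i\in\cI$.
\State For $i\notin\cI$, solve $\widehat\bw_i\widehat\bv_j^\top=\X_{i,j}$ for $\widehat\bw_i$, using the observed $j$.
\State \textbf{Output:} the factors $\widehat\W,\widehat\V$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $m=\delta n\le n/2$. Algorithm~\ref{alg} uses $\cO(r^2m^{r+1}n)$ field operations, and any output satisfies $\widehat\W\widehat\V^\top=\X$. The probability that $\tsp<\infty$ and the algorithm fails at step $\tsp$ is $\cO(r(2m)^{r+2}n^{-1}\log n)$.
\end{proposition}

For polylogarithmic $m$ and $r=o(\log n/\log\log n)$, the cost is $n^{1+o(1)}$ and the failure probability is $n^{-1+o(1)}$.

\section{Proofs}\label{sec:proofs}

We divide the false completions into two kinds. For $\M=\W\V^\top$ of rank $r$, call $\Y$ \emph{$\lambda$-near} if $\Y=\W'\V'^\top$, where $\W'$ differs from $\W$ in at most $1/\lambda$ rows and $\V'$ is arbitrary. Near completions are controlled by the spanning probabilities alone (Lemma~\ref{lem:near}). The others are excluded by counting, either inside $\U$ (Lemma~\ref{lem:bases}) or with the help of the columns outside $\cJ$ (Lemma~\ref{lem:strip}).

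\subsection{Preliminaries}
We use the following facts.
\begin{enumerate}
\item[(F1)] \emph{CUR identity} \cite{HH}. If $\rank(\Y)\le r$ and $\Y_{S,T}$ is an invertible $r\times r$ matrix, then $\Y=\Y_{:,T}\Y_{S,T}^{-1}\Y_{S,:}$.
\item[(F2)] \emph{Base packing} \cite{Edmonds}. A finite family of vectors contains $\ell$ disjoint bases of its span if and only if, for all $a$, deleting any $a$ vectors lowers its rank by at most $a/\ell$.
\item[(F3)] \emph{Zero patterns} \cite[Theorem 1.1]{RBG}. Over any field, $h$ polynomials of degree at most $d$ in $\nu$ variables have at most $\binom{hd+\nu}{\nu}$ patterns of vanishing and nonvanishing.
\item[(F4)] \emph{Harris' inequality} \cite{Harris}. Decreasing events $\mathcal A,\mathcal B$ of a $\lambda$-sample satisfy $\PP(\mathcal A\cap\mathcal B)\ge\PP(\mathcal A)\PP(\mathcal B)$.
\item[(F5)] Let $\bm Z$ be a matrix over $\F$. Let $\G$ (with $l$ rows) and $\HH$ (with $l$ columns) have distinct indeterminates as entries. Then $\det(\G\bm Z\HH)\neq0$ if and only if $\rank(\bm Z)\ge l$. (Specialize $\G,\HH$ to select a minor.)
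\end{enumerate}
When (F3) and (F5) are combined, we apply (F3) over the field obtained by adjoining the indeterminates to $\F$.

The upper bound in part (b) of the next lemma is a matroid sampling estimate of the kind used by Karger \cite{Karger}.

\begin{lemma}\label{lem:span}
Let $\W$ have rank $r$, let $\lambda>0$, and put $\eps=\eps(\W,\lambda)$.
\begin{enumerate}
\item[(a)] Deleting $a$ rows multiplies $\eps$ by at most $e^{\lambda a}$. Also $\eps(\W,2\lambda)\le\eps^2$.
\item[(b)] $t(\W)\le\Delta(\W)\le r\,t(\W)$ and $e^{-\lambda\Delta(\W)}\le\eps\le re^{-\lambda t(\W)}$.
\item[(c)] For each integer $\ell\ge1$, there is a set $S$ with $|S|\le r\ell$ and $\eps(\W_S,\lambda)\le\eps+re^{-\lambda\ell}$.
\item[(d)] If $\eps\le1/2$, then $\lambda t(\W)\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A sample fails to span if it misses the $a$ rows and its remaining part fails to span. These events are independent. A $2\lambda$-sample is the union of two independent $\lambda$-samples.

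(b) A nonzero $\W\bz$ has a nonzero entry on every basis. The rows outside a maximal family of disjoint bases do not span, so some nonzero $\W\bz$ vanishes on them. This gives the bounds on $\Delta(\W)$. A sample that misses the support of $\W\bz$ does not span, which gives the lower bound on $\eps$.

For the upper bound, expose the sample one basis at a time. If the current span has codimension $d$, the next basis has $d$ rows that are independent modulo this span. Each is missed with probability $e^{-\lambda}$. So each basis multiplies the expected codimension by at most $e^{-\lambda}$. Apply Markov's inequality.

(c) Choose a set $F$ of rows minimizing $\rank(\W_F)+|F^c|/\ell$, and put $\rho=\rank(\W_F)$. Comparison with the set of all rows gives $|F^c|\le\ell(r-\rho)$. By minimality and (F2), $F$ contains $\ell$ disjoint bases of the row space of $\W_F$. Let $S$ consist of these bases and $F^c$. By (b), the sampled rows of these bases span that space except with probability $re^{-\lambda\ell}$. When they do, the sample and its part in $S$ have the same span.

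(d) By (F2), there are $a$ rows whose deletion lowers the rank by some $d>a/(t(\W)+1)$. A spanning sample contains at least $d$ of them. Markov's inequality gives $1/2\le\lambda a/d\le2\lambda t(\W)$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let a completion $\Y$ of $\M=\W\V^\top$ agree with $\M$ on $S\times T$, where $\rank(\M_{S,T})=r$. Suppose that the observed rows in $S$ of each column outside $T$ span $\W$, and that the observed columns in $T$ of each row outside $S$ span $\V$. Then $\Y=\M$.
\end{lemma}

\begin{proof}
The matrix $\Y_{S,:}$ has rank at most $r$ and contains $\M_{S,T}$. So each of its columns has the form $\W_S\bz$. For a column $j\notin T$, the observations force $\bz=\bv_j^\top$. Thus $\Y_{S,:}=\M_{S,:}$, and likewise $\Y_{:,T}=\M_{:,T}$. Apply (F1) to bases inside $S$ and $T$.
\end{proof}

The next argument is a count of stopping sets, as in the analysis of erasure decoding \cite{Di}.

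\begin{lemma}\label{lem:near}
Let $\M=\W\V^\top$ have rank $r$, at most $m$ rows, and at most $m$ columns. Suppose $\eps(\W,\lambda),\eps(\V,\lambda)\le\eps$. The probability that a $\lambda$-sample admits a $\lambda$-near completion other than $\M$ is at most $18m\eps$.
\end{lemma}

\begin{proof}
For such a completion, let $A=\{i:\bw_i'\ne\bw_i\}$ and $B=\{j:\bv'_j\ne\bv_j\}$ have sizes $a$ and $b$. Then $\lambda a\le1$ and $a+b\ge1$. For $i\in A$, the vector $\bw_i'-\bw_i$ annihilates $\bv_j$ whenever $(i,j)$ is observed and $j\notin B$. So the observed columns of row $i$ outside $B$ do not span $\V$. Likewise, for $j\in B$, the observed rows of column $j$ outside $A$ do not span $\W$.

For fixed $A,B$, these $a+b$ events involve disjoint sets of positions. By Lemma~\ref{lem:span}(a), they all occur with probability at most $(\eps e^{\lambda b})^a(\eps e^{\lambda a})^b\le\eps^{a+b}e^{2b}$. Summing over $A,B$ gives at most
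\[
\sum_{a+b\ge1}\frac{(m\eps)^a}{a!}\frac{(e^2m\eps)^b}{b!}\le e^{9m\eps}-1 .
\]
This is at most $18m\eps$ if $9m\eps\le1$. Otherwise the claim is trivial.
\end{proof}

We also need the double sampling argument of Vapnik and Chervonenkis \cite{VC} and Haussler and Welzl \cite{HW}.

\begin{lemma}\label{lem:double}
Let $\xi=(\xi_e)$ be finitely many independent random variables with finite ranges, and let $\xi'$ be an independent copy. Consider a family of \emph{tests} $f=(f_e)$, where each $f_e$ takes values in $\{0,1\}$ and $\sum_e\EE f_e(\xi_e)\ge h\ge8$. Let $\Pi$ be the number of distinct vectors $(f_e(\xi_e),f_e(\xi'_e))_e$ over the family. Then
\[
\PP\big(\text{some test has }f_e(\xi_e)=0\text{ for all }e\big)\le2^{1-h/2}\,\EE\Pi .
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, a fixed test has $\sum_ef_e(\xi'_e)\ge h/2$ with probability at least $1/2$. So the left side is at most twice the probability that some test has no ones on $\xi$ and at least $h/2$ ones on $\xi'$. Swap each pair $\xi_e,\xi'_e$ independently with probability $1/2$. This preserves the joint law. Each of the $\Pi$ vectors has the required form after the swaps with probability at most $2^{-h/2}$.
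\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Counting low-rank matrices through sparse bases of a submatrix comes from work on the minrank of random graphs \cite{GRW,ABGMM}; see \cite{Yan} for the related argument in MC. Here we count only matrices that are not near. They differ from $\M$ in so many positions that each parameter costs $\cO(\log(2+\lambda m))$ rather than $\log m$.

\begin{lemma}\label{lem:bases}
There is an absolute constant $c_1$ with the following property. Let $\M=\W\V^\top$ have rank $r$, at most $m$ rows, and at most $m$ columns. Let $t$ be an integer with $t(\W),t(\V)\ge t$, and suppose $\eps(\W,\lambda),\eps(\V,\lambda)\le\eps\le1/100$. Put $D=2+\lambda m$. If $\lambda t\ge c_1\log D$, then with probability $1-\cO(\eps^{1/20})$ every completion from a $\lambda$-sample is $\lambda$-near.
\end{lemma}

\begin{proof}
Take $c_1$ large enough that $\lambda t\ge32$. Since $m\ge rt$, we have $r+1\le D$. Fix disjoint bases $S_1,\dots,S_t$ of $\W$ and $T_1,\dots,T_t$ of $\V$. Steps 1--4 do not involve the observations. They apply to every $\Y$ of rank at most $r$ that is not $\lambda$-near.

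\emph{Step 1: a witness.} Choose row and column sets $A,B$ that minimize $\rank(\Y_{A,B})+2u/t$, where $u=|A^c|+|B^c|$. Put
\[
\rho=\rank(\Y_{A,B}),\qquad E=\{(i,j)\in A\times B:\Y_{i,j}\ne\M_{i,j}\},\qquad s=|E| .
\]
We call $E$ the \emph{witness} of $\Y$. If $\Y$ is a completion, the sample misses $E$.

Comparison with the whole matrix gives $\rho\le r-2u/t$. Each $\M_{S_a,T_b}$ is invertible, and deleting a line or changing an entry lowers the rank by at most one. Hence
\[
2u/t\le r-\rho\le|S_a\setminus A|+|T_b\setminus B|+|E\cap(S_a\times T_b)| .
\]
Summing over the $t^2$ pairs gives $2ut\le ut+s$. Thus $u\le s/t$.

\emph{Step 2: witnesses are large.} We claim that
\begin{equation}\label{eq:s0}
s\ge s_0:=\max\Big\{\frac t2,\ \frac{\log(1/\eps)}{2\lambda},\ \frac1{10\lambda^2}\Big\}.
\end{equation}
Suppose that $\Y_{S,T}=\M_{S,T}$ for some bases $S,T$. By (F1), $\Y=\W'\V'^\top$ with $\W'=\Y_{:,T}(\V_T^\top)^{-1}$. Also $\W=\M_{:,T}(\V_T^\top)^{-1}$. Since $\Y$ is not near,
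\begin{equation}\label{eq:far}
\Y_{:,T}\text{ and }\M_{:,T}\text{ differ in more than }1/\lambda\text{ rows.}
\end{equation}

Call a row in $A$ or a column in $B$ \emph{clean} if it contains no position of $E$. At most $u+s\le2s$ rows of $\M$ are not clean, and the same holds for columns. If $2s<\min\{\Delta(\W),\Delta(\V)\}$, there are clean bases $S,T$. Then $\rho=r$, so $u=0$ and $\Y_{:,T}=\M_{:,T}$. This contradicts \eqref{eq:far}. Lemma~\ref{lem:span}(b) now gives the first two bounds in \eqref{eq:s0}.

Next suppose $\lambda^2s\le1/10$. Then $\lambda u\le\lambda^2s/(\lambda t)\le1/10$. Let $S,T$ be independent $\lambda$-samples of the rows and of the columns. Consider four bad events:
\begin{itemize}
\item $S$ or $T$ does not span (probability at most $2\eps$);
\item $S\not\subseteq A$ or $T\not\subseteq B$ (at most $\lambda u$);
\item $E$ meets $S\times T$ (at most $\lambda^2s$);
\item more than $1/(2\lambda)$ positions of $E$ lie in the columns $T$ (at most $2\lambda^2s$).
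\end{itemize}
The total is less than $1$. Take $S,T$ that avoid all four events and shrink them to bases. Then $\Y_{S,T}=\M_{S,T}$, while $\Y_{:,T}$ and $\M_{:,T}$ differ in at most $u+1/(2\lambda)\le1/\lambda$ rows. This contradicts \eqref{eq:far} and proves \eqref{eq:s0}.

\emph{Step 3: a cross with few errors.} Define the weight of a row in $A$ as the number of positions of $E$ in it. By minimality, deleting $h$ rows from $\Y_{A,B}$ lowers its rank by at most $2h/t$. Choose a row basis $S^*$ of $\Y_{A,B}$ greedily, in order of increasing weight. For each $l\ge1$, the number of its rows of weight at least $l$ equals the drop in rank when all rows of weight at least $l$ are deleted. Summing over $l$ shows that $S^*$ has weight at most $2s/t$.

By averaging, there is an index $a$ for which $|S_a\setminus A|$ plus the weight of $S_a\cap A$ is at most $(|A^c|+s)/t$. Averaging over the $T_b$ gives $\rank(\M_{S_a,B})=\rank(\V_B)\ge r-|B^c|/t$. Therefore
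\[
\rank(\Y_{S_a\cap A,B})\ge r-(u+s)/t\ge\rho-s/t .
\]
Adding at most $\min\{r,s/t\}$ rows of $S^*$ to $S_a\cap A$ gives a set $S\subseteq A$ with $\rank(\Y_{S,B})=\rho$. It has at most $2r$ rows and weight at most $(u+3s)/t\le4s/t$. Construct $T\subseteq B$ from some $T_b$ in the same way. Then $\rank(\Y_{S,T})=\rho$, and
\[
E_0=E\cap\big((S\times B)\cup(A\times T)\big)\qquad\text{satisfies}\qquad|E_0|\le\nu:=\lfloor8s/t\rfloor .
\]

\emph{Step 4: counting.} Fix $s\ge s_0$. By \eqref{eq:s0}, we have $\nu\ge s/t$ and
\begin{equation}\label{eq:ratio}
m/\nu\le mt/s\le10\lambda^2m^2\le10D^2 .
\end{equation}
Call $(A,B,S,T,E_0,\rho)$ the \emph{label} of $\Y$. It is specified by $a$, $b$, $\rho$ and five sets of size at most $\nu$: the sets $A^c$ and $B^c$, the added rows, the added columns, and $E_0$. Chosen in this order, each set lies in a ground set of size at most $4rm$. So each of the eight choices has at most $\binom{4rm+\nu}{\nu}\le(e+4erm/\nu)^\nu$ options. By \eqref{eq:ratio}, there are $D^{\cO(\nu)}$ labels.

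Fix a label. Let $\M(y)$ be $\M$ with its entries on $E_0$ replaced by variables $y$. Let $\G,\HH$ be as in (F5), of sizes $\rho\times|S|$ and $|T|\times\rho$. For $(i,j)\in A\times B$, define a polynomial of degree at most $r+1$ in $y$ by
\[
P_{ij}(y)=\det\begin{pmatrix}\G\,\M(y)_{S,T}\HH&\G\,\M(y)_{S,j}\\ \M(y)_{i,T}\HH&\M_{i,j}\end{pmatrix}.
\]
Let $\Y$ have this label, and substitute its entries on $E_0$ for $y$. Then $\M(y)$ agrees with $\Y$ on $(S\times B)\cup(A\times T)$. With $\Y_{i,j}$ in the corner, the matrix would have order $\rho+1$ and rank at most $\rho$. Hence
\[
P_{ij}(y)=(\M_{i,j}-\Y_{i,j})\det(\G\Y_{S,T}\HH).
\]
The last factor is nonzero by (F5); it equals $1$ if $\rho=0$. So $E=\{(i,j)\in A\times B:P_{ij}(y)\ne0\}$. By (F3), the witnesses of size $s$ have at most
\begin{equation}\label{eq:trace}
D^{\cO(\nu)}\binom{N(r+1)+\nu}{\nu}\le D^{\cO(\nu)}(1+N/\nu)^\nu
\end{equation}
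distinct intersections with any given set of $N$ positions.

\emph{Step 5: the sample meets every witness.} Write the $\lambda$-sample as a union of $q=\lceil\lambda\rceil$ independent $(\lambda/q)$-samples, and let $\xi_e$ be their membership indicators. A witness $E$ of size $s$ defines a test: $f_e(\xi_e)=\xi_e$ if the position of $e$ lies in $E$, and $f_e=0$ otherwise. Its mean is $qs(1-e^{-\lambda/q})\ge\lambda s/2\ge8$.

In Lemma~\ref{lem:double}, $\Pi$ is bounded by \eqref{eq:trace}, where $N$ counts the positions in the sample or in its copy. This variable is binomial. By \eqref{eq:ratio}, its mean satisfies $\bar N\le2\lambda m^2\le20D^3\nu$. Put $\theta=\nu/(\nu+\bar N)\le1$. The inequalities $x^\nu\le(\nu/(e\theta))^\nu e^{\theta x}$ for $x\ge0$ and $\EE e^{\theta N}\le e^{2\theta\bar N}$ give $\EE(\nu+N)^\nu\le(e(\nu+\bar N))^\nu$. Thus $\EE\Pi\le D^{\cO(\nu)}$.

For large $c_1$, the sample therefore misses some witness of size $s$ with probability at most
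\[
2^{1-\lambda s/4}D^{\cO(s/t)}\le2e^{-\lambda s/8}.
\]
By \eqref{eq:s0}, $1/\lambda\le10\lambda s_0$. So the sum over $s\ge s_0$ is at most
\[
2(1+8/\lambda)e^{-\lambda s_0/8}\le2(1+80\lambda s_0)e^{-\lambda s_0/8}=\cO(e^{-\lambda s_0/10})=\cO(\eps^{1/20}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume $\eps\le1/200$. Put $\ell=(r+1)t$ and take $c_0\ge1$. By Lemma~\ref{lem:span}(b), applied to the factor that attains $t$, we have $re^{-\lambda\ell}\le e^{-\lambda rt}\le\eps$.

Take the sets from Lemma~\ref{lem:span}(c) for $\W$ and $\V$, and add $t$ disjoint bases to each. This gives sets $S,T$ of size at most $3r^2t$ with $\eps(\W_S,\lambda),\eps(\V_T,\lambda)\le2\eps$. For large $c_0$, the inequality $\lambda t\ge c_0\log(2r)$ implies $\lambda t\ge c_1\log(2+3r^2\lambda t)$.

Apply Lemma~\ref{lem:bases} to $\M_{S,T}$ with size bound $3r^2t$, and Lemma~\ref{lem:near} with size bound $m$. Except with probability $\cO(m\eps+\eps^{1/20})$, every completion agrees with $\M$ on $S\times T$. The spanning hypotheses of Lemma~\ref{lem:ext} fail with probability at most $4m\eps$. That lemma finishes the proof.
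\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma passes from local to global agreement. Call a set $S$ of rows \emph{compatible} with a matrix $\W'$ of the same size as $\W$ if $\col(\W_S)\subseteq\col(\W'_S)$.

\begin{lemma}\label{lem:agree}
Let $\eps(\W,\lambda)\le1/400$. Suppose that a $\lambda$-sample of the rows is compatible with $\W'$ with probability at least $1/2$. Then, for some invertible $\bm Q$, the matrices $\W'\bm Q$ and $\W$ differ in at most $1/\lambda$ rows.
\end{lemma}

\begin{proof}
For $\bm Q\in\F^{r\times r}$, let $F(\bm Q)=\{i:\bw_i=\bw'_i\bm Q\}$. List the distinct sets of this form as $F_a=F(\bm Q_a)$, $1\le a\le L$. The sample $S$ is compatible exactly when one of the decreasing events $\mathcal A_a=\{S\subseteq F_a\}$ occurs. If $\mathcal A_a$ and $\mathcal A_b$ both occur and $a\ne b$, then $\W'_S(\bm Q_a-\bm Q_b)=0$. In that case $\rank(\W_S)\le\rank(\W'_S)<r$, so $S$ does not span.

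Let $a$ be the first index with $\PP(\bigcup_{b\le a}\mathcal A_b)>1/20$. By (F4),
\[
\PP\Big(\bigcup_{b\le a}\mathcal A_b\Big)\,\PP\Big(\bigcup_{b>a}\mathcal A_b\Big)\le\frac1{400}.
\]
So the unions over $b<a$ and over $b>a$ each have probability at most $1/20$. It follows that $e^{-\lambda|F_a^c|}=\PP(\mathcal A_a)\ge2/5>1/e$, and thus $|F_a^c|\le1/\lambda$. Since $2/5>\eps(\W,\lambda)$, the set $F_a$ spans $\W$. Hence $\W'_{F_a}\bm Q_a$ has rank $r$, and $\bm Q_a$ is invertible.
\end{proof}

\begin{lemma}\label{lem:strip}
Let $\M=\W\V^\top$ be an $m\times n$ matrix of rank $r$. Suppose that $\eps(\W,\lambda)\le1/400$ and $\Delta(\V)\ge60mr\log n$. With probability at least $1-1/n$, every completion from a $\lambda$-sample is $\lambda$-near.
\end{lemma}

\begin{proof}
Let $\xi_j$ be the set of observed rows of column $j$. For each $\W'\in\F^{m\times r}$ whose compatibility probability is below $1/2$, define a test by
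\[
f_j(S)=1\quad\Longleftrightarrow\quad\W_S\bv_j^\top\notin\col(\W'_S).
\]
Suppose that a completion $\W'\V'^\top$ is not near. By Lemma~\ref{lem:agree}, $\W'$ defines such a test. Agreement with the observations gives $f_j(\xi_j)=0$ for all $j$.

If $S$ is not compatible, then $\{\bz:\W_S\bz\in\col(\W'_S)\}$ is a proper subspace of $\F^r$. At least $\Delta(\V)$ of the vectors $\bv_j^\top$ lie outside it. The $\xi_j$ are identically distributed, so $\sum_j\EE f_j(\xi_j)\ge\Delta(\V)/2\ge8$.

The value $f_j(S)$ is determined by the ranks of $\W'_S$ and $[\W'_S\ \ \W_S\bv_j^\top]$. Fix $\xi$ and $\xi'$. By (F5), all $4n$ relevant ranks are determined by the zero pattern of $4n(r+1)$ polynomials of degree at most $r+1$ in the $mr$ entries of $\W'$. By (F3) and $r\le n$,
\[
\Pi\le\big(4n(r+1)^2+1\big)^{mr}\le n^{8mr}.
\]
Lemma~\ref{lem:double} bounds the failure probability by $2^{1-\Delta(\V)/4}n^{8mr}\le2n^{-2}\le1/n$.
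\end{proof}

We now return to CCS. Fix $\cI,\cJ$. Let $\PP_k^*$ be the law obtained by replacing $N_R(k)$ and $N_C(k)$ with independent Poisson variables having these means. Under $\PP^*_k$, the set $\Omega$ is the union of a $\lambda_R$-sample of $\cI\times[n]$ and an independent $\lambda_C$-sample of $[n]\times\cJ$. An integer mean of a Poisson variable is also a median \cite{Choi}. Hence, for every increasing or decreasing property $\mathcal E$ of $\Omega$,
\begin{equation}\label{eq:poisson}
\PP(\mathcal E\text{ holds at step }k)\le4\,\PP^*_k(\mathcal E).
\end{equation}
Let $\mathcal G$ be the increasing property that every completion agrees with $\X$ on $\cI\times\cJ$.

\begin{lemma}\label{lem:time}
Fix $\cI,\cJ$ with $\delta\le1/2$ and $\rank(\U)=r$. Let $\eta\in[1/n,1/2]$ and $\eps_*=2\log(1/\eta)/n$. Let $k_*$ be the first step at which $\eps(\W_\cI,\lambda_R)$ and $\eps(\V_\cJ,\lambda_C)$ are both at most $\eps_*$. Then $\PP(\tsp<k_*)\le4\eta$. Moreover, for every step $k_1$,
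\[
\PP\big(\tun>\max\{\tsp,k_1\}\big)\le4\eta+4\,\PP^*_{\max\{k_*,k_1\}}(\mathcal G^c).
\]
\end{lemma}

\begin{proof}
The first claim is trivial if $k_*=0$. Otherwise, by symmetry, assume that $\eps(\W_\cI,\lambda_R)>\eps_*$ at step $k_*-1$. There are at least $n/2$ columns outside $\cJ$. Under $\PP^*_{k_*-1}$, their observed rows are independent $\lambda_R$-samples of $\cI$. All of them are spanned with probability at most $(1-\eps_*)^{n/2}\le\eta$. Now apply \eqref{eq:poisson}.

Columns outside $\cJ$ are observed only in the rows $\cI$, and rows outside $\cI$ only in the columns $\cJ$. So, by Lemma~\ref{lem:ext}, $\X$ is determined whenever $\mathcal G$ holds and all lines are spanned. If $\tsp\ge k_*$ and $\mathcal G$ holds at step $\max\{k_*,k_1\}$, this gives $\tun\le\max\{\tsp,k_1\}$. Apply \eqref{eq:poisson} to $\mathcal G^c$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:wide} and the probability bound in Proposition~\ref{prop:alg} are trivial for bounded $n$. In their proofs we may therefore assume $\eps_*\le n^{-1/2}\le1/800$.

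\begin{proof}[Proof of Theorem~\ref{thm:main}]
Restricting a sparsest nonzero vector $\V\bz$ to $\cJ$ shows that
\begin{equation}\label{eq:markov}
\EE\,\Delta(\V_\cJ)\le\delta\,\Delta(\V),
\end{equation}
and likewise for $\W_\cI$. By Markov's inequality, except with probability $360\delta r^2\log n$,
\begin{equation}\label{eq:gap}
\Delta(\V)\ge180r^2\Delta(\V_\cJ)\log n\qquad\text{and}\qquad\Delta(\W)\ge180r^2\Delta(\W_\cI)\log n .
\end{equation}
Fix $\cI,\cJ$ that satisfy \eqref{eq:gap}. By Remark~\ref{rem:nec}, we may assume $\rank(\U)=r$. Apply Lemma~\ref{lem:time} with $\eta=1/n$ and $k_1=0$. It remains to bound $\PP^*_{k_*}(\mathcal G^c)$. After transposing if necessary, $\lambda_R\ge\lambda_C$ at step $k_*$.

Put $\ell=3\Delta(\V_\cJ)$. By Lemma~\ref{lem:span}(b),
\[
re^{-\lambda_R\ell}\le n\,\eps(\V_\cJ,\lambda_C)^3\le n\eps_*^3\le\eps_* .
\]
Lemma~\ref{lem:span}(c) gives $S\subseteq\cI$ with $|S|\le3r\Delta(\V_\cJ)$ and $\eps(\W_S,\lambda_R)\le2\eps_*$. By \eqref{eq:gap}, $\Delta(\V)\ge60|S|r\log n$. Also $\eps(\V_\cJ,\lambda_R)\le\eps_*$. We now use only the $\lambda_R$-sample of $\cI\times[n]$.
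\begin{enumerate}
\item By Lemma~\ref{lem:strip}, except with probability $1/n$, every completion of $\X_{S,:}$ is $\lambda_R$-near. Its restriction to the columns $\cJ$ is then $\lambda_R$-near as well.
\item By Lemma~\ref{lem:near}, except with probability $36\delta n\eps_*$, the only $\lambda_R$-near completion of $\X_{S,\cJ}$ is $\X_{S,\cJ}$.
\item Except with probability $\delta n\eps_*$, the observed columns in $\cJ$ of each row in $\cI\setminus S$ span $\V$.
\end{enumerate}
When all three statements hold, Lemma~\ref{lem:ext} applied to $\U$ gives $\mathcal G$. Thus $\PP^*_{k_*}(\mathcal G^c)\le1/n+74\delta\log n$. Since $\delta\ge1/n$, the errors sum to $\cO(\delta r^2\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Apply Lemma~\ref{lem:time} with $k_1=k_0$, and let $k=\max\{k_*,k_0\}$. Under $\PP_k^*$, the observed positions of $\U=\W_\cI\V_\cJ^\top$ form a $\lambda$-sample with $\lambda=\lambda_R+\lambda_C$. Put $\eps=\max\{\eps(\W_\cI,\lambda),\eps(\V_\cJ,\lambda)\}$, so that $\eps\le\eps_*\le n^{-1/2}$. Every completion of $\X$ restricts to a completion of $\U$. Lemma~\ref{lem:key} therefore gives
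\[
\PP_k^*(\mathcal G^c)=\cO(\delta n\eps+n^{-1/40}).
\]
The choice $\eta=\delta$ proves \eqref{eq:wide}. For a balanced design, choose $\eta=1/n$. Then Lemma~\ref{lem:span}(a) gives $n\eps\le n\eps_*^2=4n^{-1}\log^2n$, which is $\cO(n^{-1/40})$.

Finally, suppose $2c_0r\log(2r)\le\log n$. At step $k_*$, Lemma~\ref{lem:span}(b) gives $e^{-(\lambda_R+\lambda_C)rt}\le n^{-1/2}$. Hence $(\lambda_R+\lambda_C)t\ge c_0\log(2r)$ at that step, that is, $k_0\le k_*$. The argument above then applies with $k_1=0$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:sharp} and~\ref{cor:inc}}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
We have $\PP(\tun\ne\tsp)\to0$, by Theorem~\ref{thm:wide} and Remark~\ref{rem:nec} in case (i), and by Theorem~\ref{thm:main} in case (ii). By \eqref{eq:poisson}, it suffices to decide whether all lines are spanned in the Poisson model.

For the positive statement, monotonicity lets us take $N_R=\lceil(1+\zeta)nd_1\rceil$, so $\lambda_R\to0$. Averaged over $\cI$, the $\lambda_R$-sample in a given column is a uniformly random subset of $[n]$ of size $\mathrm{Bin}(|\cI|,1-e^{-\lambda_R})$. Reveal its elements in random order. Until they span, each raises the rank with conditional probability at least $\gamma_1$. So the column is unspanned with probability at most
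\[
\PP\big(\mathrm{Bin}(|\cI|,\gamma_1(1-e^{-\lambda_R}))<r\big)\le e^{-x}(ex/r)^r ,
\]
where $x=(1+\zeta+o(1))\max\{r,\log n\}$ is the binomial mean. This bound is $n^{-1-\zeta+o(1)}$ in case (i) and $e^{-(\zeta-\log(1+\zeta)+o(1))r}$ in case (ii). Both are $o(1/n)$. Rows are symmetric, and a union bound applies.

For the negative statement, assume by symmetry that $N_R\le(1-\zeta)nd_1$. In case (i), fix $\W\bz$ with $\gamma_1n$ nonzero entries. Since $\gamma_1|\cI|\to\infty$, the set $\cI$ contains $(1+o(1))\gamma_1|\cI|$ of them with probability tending to $1$. Given such $\cI$, the columns outside $\cJ$ miss these rows independently, each with probability at least $n^{-1+\zeta-o(1)}$. So some column is unspanned with probability tending to $1$. In case (ii), $\gamma_1=1-(r-1)/n\to1$. Hence $N_R<(n-|\cJ|)r$ for large $n$, and some column outside $\cJ$ has fewer than $r$ observations.
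\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inc}]
Take $\W$ with orthonormal columns. We use the matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{Tropp}. It shows that all eigenvalues of $\W_\cI^\top\W_\cI$ are at least $|\cI|/(2n)$, except with probability $re^{-|\cI|/(8\mu_1r)}$.

Suppose that deleting $a$ rows of $\W_\cI$ lowers the rank by $d$. Taking the trace of $\W_\cI^\top\W_\cI$ over the kernel of the remaining rows gives $d|\cI|/(2n)\le a\mu_1r/n$. By (F2), $t(\W_\cI)\ge\lfloor|\cI|/(2\mu_1r)\rfloor\ge|\cI|/(4\mu_1r)$. The same argument applies to $\V_\cJ$, so
\[
\lambda_Rt(\W_\cI)\ge\frac{N_R}{4\mu_1rn},\qquad\lambda_Ct(\V_\cJ)\ge\frac{N_C}{4\mu_2rn}.
\]
This proves (a).

Under the hypotheses of (b), both quantities are at least $(c\beta/4)\log n$. By Lemma~\ref{lem:span}(b), $\eps(\W_\cI,\lambda_R)$ and $\eps(\V_\cJ,\lambda_C)$ are at most $\eps=n^{1-c\beta/4}$. Apply Lemma~\ref{lem:key} to $\U$, then Lemma~\ref{lem:ext} and \eqref{eq:poisson}. The failure probability is $\cO(n\eps+\eps^{1/20})$, which is small enough for large $c$.

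Now let $\cI$ consist of $|\cI|\le n$ draws with replacement. Each of the first $\lfloor|\cI|/2\rfloor$ draws is new with conditional probability at least $1/2$. So there are at least $|\cI|/8$ distinct rows, except with probability exponentially small in $|\cI|$. Given their number, they form a uniformly random set. In the Poisson model, their positions are drawn independently at rates at least $\lambda_R$. The same holds for $\cJ$. By monotonicity, the argument above applies with a larger $c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
There are at most $m^{r+1}$ pairs $(S,i)$, and each costs $\cO(r^2n)$ operations. The remaining systems cost $\cO(r^2mn)$. An accepted $S$ is a basis of $\W$. The unique solutions are then $\widehat\bw_i=\bw_i\W_S^{-1}$ and $\widehat\bv_j^\top=\W_S\bv_j^\top$, so any output is correct.

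Suppose first that $\Delta(\V)<3r(2m)^{r+1}\log n$. A finite $\tsp$ requires $\Delta(\V_\cJ)\ge1$. By \eqref{eq:markov}, this has probability at most $m\Delta(\V)/n$, which is within the claimed bound.

Otherwise, fix $\cI,\cJ$ with $\rank(\U)=r$ and a basis $S\subseteq\cI$. Take $k_*$ from Lemma~\ref{lem:time} with $\eta=1/n$. At that step, a $\lambda_R$-sample of $\cI$ is nonempty with probability at least $1/2$, so $1-e^{-\lambda_R}\ge1/(2m)$. Under $\PP^*_{k_*}$, each $K_i$ therefore stochastically dominates a $(2m)^{-r-1}$-sample of $[n]$. By Lemma~\ref{lem:span}(b), it fails to span $\V$ with probability at most $rn^{-3}$. Also, except with probability $m\eps_*$, every column in $\cJ$ is spanned by its observed rows in $\cI$.

These properties are increasing. By \eqref{eq:poisson} and Lemma~\ref{lem:time}, except with probability $\cO(mn^{-1}\log n)$, they all hold at step $k_*$ and $\tsp\ge k_*$. At step $\tsp$, the search then succeeds and every system has a unique solution.
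\end{proof}

\section{Conclusion and Future Directions}

For concentrated crosses, and for all balanced crosses with $\delta\le1/2$ at small rank, CCS determines an arbitrary matrix, with high probability, as soon as each row and column is spanned. The nonlinear question of uniqueness thus has the same answer as $2n$ separate linear questions.

Three problems remain. First, if $r\log(2r)\gg\log n$ and $\delta r^2\log n\gtrsim1$, we prove the equivalence only from step $k_0$ on, and we do not know whether this wait is needed. Second, we attain the hitting time efficiently only in the range of Proposition~\ref{prop:alg}. Third, our results concern exact data. Example~\ref{ex} shows that the threshold is discontinuous in $\X$, so a version for noisy data will need a quantitative form of spanning.

\end{document}
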